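# Nonparametric Regression without Survey Weights: Minimax Rates under Endogenous Selection of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clusters often enter a survey with unknown probabilities that depend on the outcomes of their members. This paper determines how well a regression function can then be estimated. Each of $C$ independently sampled clusters has $M$ units, of which $m$ are drawn at random, so that $n=Cm$. Given a cluster effect, units are i.i.d., with bounded error variance and a regressor density bounded above and below. All clusters share one Hölder regression function. Inclusion probabilities are arbitrary, except that they lie within a factor $e^\gamma$ of one another. Let $n^{-\beta}$ be the minimax rate for i.i.d. data. Uniformly in $C$, $m$, $M$ and $\gamma$, the minimax integrated mean squared error has order
$$\min\Big\{1,\ n^{-\beta}+\frac{\gamma^2}{M(\gamma+k)}\Big\},\qquad k=\min\Big\{m,\ 1+\frac{\log_+(\gamma^2n^\beta/M)}{\log(eM/m)}\Big\}.$$
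One estimator attains this rate using cluster identifiers, without knowing the weights, $\gamma$ or the error distribution. Linear smoothers cannot do better than $k=1$. A companion bound for pointwise error is sharp when a population cluster has about $\log n$ or more units in the smoothing window. For fixed $\gamma>0$, knowing the weights improves the integrated rate exactly when $M=o(n^\beta)$, and the pointwise rate exactly when $M=o(n)$.

Keywords: Nonparametric regression, complex surveys, endogenous sampling, minimax rates.

## 1 Introduction

Sampling is endogenous when the chance of being observed depends on the regression error. The standard remedy is to weight by inverse inclusion probabilities (Magee, Robb & Burbidge 1998, Solon, Haider & Wooldridge 2015). Clair (2016) studied this remedy for the local constant estimator with continuous and discrete regressors, allowing for large clusters in the population. He asked whether weights lower the mean squared error (MSE), and found in simulations that they do under endogenous stratification.

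A comparison of two estimators does not show what the weights themselves are worth, since some other estimator might do well without them. The distinction matters because correct weights are often unavailable. Schools, firms and households can refuse to take part for reasons related to the outcomes of their members. The question addressed here is therefore the following: if clusters are selected endogenously and the weights are unknown, what is the smallest MSE that any method can guarantee?

Earlier work treats neighbouring problems. Shimizu (2024) developed kernel regression for growing clusters without endogenous selection. Aronow and Lee (2013) and Sahoo, Lei and Wager (2022) studied unknown but bounded selection of individual units, which in general prevents identification. Hansen, Rosenbaum and Small (2014) showed that hidden bias does less harm when it acts on whole clusters. When a fraction $\eta$ of batches of size $M$ is arbitrarily corrupted, Qiao and Valiant (2018) showed that a discrete distribution can be learned to within order $\eta/\sqrt M$, and no better.

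The closest result is that of Ma, Verchand, Berrett, Wang and Samworth (2024). Under bounded unknown selection, they showed that a Gaussian mean can be estimated with squared error of order $1/\log n$. Verchand, Pensia, Haque and Kuditipudi (2026) studied the high-dimensional case. That gain relies on the Gaussian shape, and it disappears if only moments are restricted.

This paper finds the minimax rate for two-stage samples in which units are i.i.d. given a cluster effect, clusters share a regression function, and inclusion probabilities differ by at most a factor $e^\gamma$. For $\gamma\le1$, selection can give an unweighted linear smoother a squared bias of order $\gamma^2/M$. I show that this can be divided by the factor $k$ in the abstract, and by no more. No shape restriction on the errors is needed, because conditional independence within clusters takes its place. Roughly, $k$ is the number of moments of a cluster total that the sample can reveal. The integrated rate is unchanged by arbitrary cluster intercepts, if $m\ge2$ and the function is wanted up to a constant.

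The estimator rests on one observation. Selection changes the mean of a positive product over a cluster by at most a factor $e^\gamma$, whereas a change in the regression function is compounded $M$ times. I truncate such a product and estimate it from the second-stage sample. Several tools are borrowed. The transformation of the residuals is in the spirit of Catoni (2012). Tests are combined as in Birgé (2006), with majority votes as in Lugosi and Mendelson (2020). The lower bound uses moment matching by duality, an idea found in Lepski, Nemirovski and Spokoiny (1999).

Section 2 describes the sampling method, and Section 3 examines linear estimators. Section 4 presents the new estimator and the main theorem. Section 5 treats pointwise estimation and bandwidth selection. Section 6 determines when weights help, and Section 7 concludes. Proofs are in Appendix A.

## 2 Sampling method

The regressor $x=(x^c,x^d)$ lies in $[0,1]^q\times\mathcal D$, where $q\ge1$ and $\mathcal D$ is finite. Let $\mu$ be the uniform distribution on this set, and let $\|\cdot\|$ be the $L^2(\mu)$ norm.

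**Assumption 2.1** (Population). *A cluster consists of a latent effect $\alpha$ and $M$ units $(x_i,y_i)$ that are i.i.d. given $\alpha$, with*
$$y_i=g(x_i)+u_i,\qquad E(u_i\mid x_i,\alpha)=0,\qquad E(u_i^2\mid x_i,\alpha)\le\sigma^2 .$$
*Given $\alpha$, the density of $x_i$ with respect to $\mu$ lies in $[1/B,B]$.*

Each cluster may have its own regressor distribution and its own error distribution. Cluster intercepts are added in Section 4.4.

**Assumption 2.2** (Sample design). *A cluster has an inclusion probability $\pi$, which may depend in any way on its effect, its units and other variables. For some $\pi_0>0$ and $\gamma\ge0$,*
$$\pi_0\le\pi\le e^\gamma\pi_0 .$$
*The $C$ sampled clusters are independent, each with density $\pi/E\pi$ relative to the population law. From each, $m$ of the $M$ units are drawn by simple random sampling without replacement.*

This is the law obtained from Poisson sampling of i.i.d. clusters, given the number selected. The analyst knows $M$ and observes the $n=Cm$ units with their cluster identifiers, but not $\pi$. I write $E$ for population expectations, and $E_s$ and $P_s$ for the sample law. Clusters larger than $M$ are also covered, since their $m$ units can be drawn by first taking $M$ at random.

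**Assumption 2.3** (Smoothness). *Let $s>0$ and $\ell=\lceil s\rceil-1$. For each $x^d$, the function $g(\cdot,x^d)$ and its partial derivatives up to order $\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.*

The quantities $s,q,|\mathcal D|$, $L>0$, $B\ge1$ and $\sigma>0$ are fixed and known. Unless stated otherwise, the positive constants $A$ and $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on them. In particular, they do not depend on $C,m,M$ or $\gamma$. Put $\log_+t=\log\max(t,1)$ and $\beta=2s/(2s+q)$, and define
$$\kappa(t)=\min\Big\{m,\ 1+\frac{\log_+t}{\log(eM/m)}\Big\},\qquad 
\Psi(N)=\frac1N+\frac{\gamma^2}{M\{\gamma+\kappa(\gamma^2N/M)\}}. \tag{2.1}$$
For $a\ge1$ we have $\kappa(at)\le(1+\log a)\kappa(t)$. Multiplying $N$ by a constant therefore leaves the order of $\Psi(N)$ unchanged.

## 3 Linear methods

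It is useful to see first how much selection can distort an unweighted average. For a sampled unit and any $\phi\in L^2(\mu)$, the Cauchy–Schwarz inequality gives
$$|E_s\{\phi(x)u\}|=\Big|E\Big\{\Big(\frac\pi{E\pi}-1\Big)\frac1M\sum_{i=1}^M\phi(x_i)u_i\Big\}\Big|\le(e^\gamma-1)\sigma\|\phi\|\sqrt{B/M}.$$
The bound involves the size of the population cluster, whatever the number of units observed. For bounded $\gamma$, linear smoothers cannot avoid a bias of this order.

**Proposition 3.1.** *Let $\tilde g(x)=\sum_iW_i(x)y_i$, where the $W_i$ depend only on the regressors and cluster identifiers. The supremum of $E_s\|\tilde g-g\|^2$ under Assumptions 2.1–2.3 is at least $c\min\{1,\gamma^2/[M(\gamma+1)]\}$.*

This covers the unweighted local constant and local polynomial estimators with nonrandom bandwidths. The next example shows that the data contain more information.

**Example 3.1.** *Let $m=M$, and let the $y_i$ be i.i.d. Bernoulli with mean $p$. Divide the sample probability of a cluster of all ones by that of a cluster of all zeros. The result is within a factor $e^\gamma$ of $\{p/(1-p)\}^M$. The log odds are therefore determined to within $\gamma/M$, rather than $\gamma/\sqrt M$.*

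Such clusters are exponentially rare, and they cannot be recognized when $m<M$. The next section obtains as much of this gain as the sample allows.

## 4 Modified Nonparametric Regression Estimator

The estimator chooses among candidate functions by pairwise comparisons. In Sections 4.1 and 4.2, $\mu$ may be any probability measure on any space. Smoothness is not used there, but $g$ and the candidates are bounded in absolute value by a constant $\bar L$. Put
$$D=B(4+\sigma^2+4\bar L^2),\qquad R=500D^2 .$$

### 4.1 Comparing two candidates

For candidates $g_1,g_2$ at distance $\varepsilon=\|g_1-g_2\|>0$, define the score
$$\xi_i=\{g_1(x_i)-g_2(x_i)\}\Big\{y_i-\frac{g_1(x_i)+g_2(x_i)}2\Big\}.$$
Let $e^{-J}$ be the desired error probability, where $1\le J\le n\varepsilon^2$. Set
$$r=\frac{n\varepsilon^2}J,\qquad \delta=\sqrt M\,\varepsilon,\qquad k=\min\Big\{m,\ 1+\Big\lfloor\frac{\log r}{10\log(eM/m)}\Big\rfloor\Big\},\qquad\tau=\frac k{4DR^2}.$$

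*Distant candidates* ($\delta^2>\tau$). Clip $\xi_i/(10D^2)$ to $[-1,1]$. Say that $g_1$ *beats* $g_2$ if the sum of the $n$ clipped scores is positive.

*Close candidates* ($\delta^2\le\tau$). Put $\lambda=\sqrt\tau/\delta$ and
$$v_i^\pm=\sqrt{1+\lambda^2\xi_i^2}-1\pm\lambda\xi_i .$$
For a set $S$ of units, let $e_j^\pm(S)=\sum_{I\subset S,\,|I|=j}\prod_{i\in I}v_i^\pm$. For each cluster, with observed units $S$, compute
$$T=\sum_{j=1}^k\frac{\binom Mj}{\binom mj}\,\{e_j^+(S)-e_j^-(S)\}. \tag{4.1}$$
Form $G=\lceil8J\rceil$ disjoint groups of $\lfloor C/G\rfloor$ clusters. Say that $g_1$ beats $g_2$ if the sum of $T$ is positive in more than half of the groups.

The coefficients in (4.1) are inverse joint inclusion probabilities for the second stage. Thus $T$ is a Horvitz–Thompson estimator of the first $k$ terms of $\prod_{i\le M}(1+v_i^+)-\prod_{i\le M}(1+v_i^-)$. These two positive products replace the two rare events of Example 3.1. When $k=1$, $T$ is proportional to the difference between the unweighted residual sums of squares.

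Exchanging the candidates reverses the sign of every statistic, so two candidates cannot beat each other.

**Lemma 4.1.** *There are $A_0\ge5$ and $c_1>0$, depending only on $D$, with the following property. Suppose Assumptions 2.1 and 2.2 hold, $\|g-g_1\|\le\varepsilon/(4B^2)$, $r\ge A_0$, and*
$$\gamma\le c_1\big\{\delta^2+\delta\sqrt{\kappa(r)}\big\}. \tag{4.2}$$
*Then $g_1$ beats $g_2$ with probability at least $1-e^{-J}$.*

### 4.2 Choosing among many candidates

Let $\mathcal G$ be a finite set of candidates. Choose $H\ge1$, with $N=n/H$, such that
$$\#\{g_2\in\mathcal G:\|g_2-g_1\|\le r/\sqrt N\}\le r^H\qquad\text{for all }g_1\in\mathcal G,\ r\ge2. \tag{4.3}$$
For example, $|\mathcal G|\le2^H$ is enough.

Compare each pair at distance $\varepsilon\ge A_0/\sqrt N$ using $J=H\varepsilon\sqrt N$, so that $r=\varepsilon\sqrt N$. In closer pairs, neither candidate beats the other. Define
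$$d(g_1)=\max\{\|g_1-g_2\|:g_2\in\mathcal G,\ g_1\text{ does not beat }g_2\},$$
and let $\hat g$ minimize $d$ over $\mathcal G$. The construction uses neither $\pi$ nor $\gamma$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 and condition (4.3) hold, with $g$ and the candidates bounded by $\bar L$. For a constant $A$ depending only on $D$, put*
$$\varepsilon_*^2=A\Big\{\Psi(N)+\min_{g'\in\mathcal G}\|g-g'\|^2\Big\}.$$
*Then $P_s(\|\hat g-g\|\ge2\varepsilon)\le2\exp(-\varepsilon\sqrt N/2)$ for all $\varepsilon\ge\varepsilon_*$. In particular, $E_s\|\hat g-g\|^2\lesssim\varepsilon_*^2$.*

### 4.3 Minimax properties

Let $\mathcal R=\inf\sup E_s\|\hat g-g\|^2$. The infimum is over all estimators, including those that know $\gamma$. The supremum is over all populations and designs satisfying Assumptions 2.1–2.3.

**Theorem 4.2.** *For all $C\ge1$, $1\le m\le M$ and $\gamma\ge0$,*
$$\mathcal R\asymp\min\{1,\Psi(n^\beta)\}.$$
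*The upper bound is attained by one estimator that does not depend on $\gamma$.*

The first term of $\Psi(n^\beta)$ is the i.i.d. rate of Stone (1982). The second is the cost of unknown selection. It falls at most logarithmically as clusters are added, and it stops falling once $\kappa=m$. What remains is a failure of identification.

**Corollary 4.1.** *Consider pairs of models satisfying Assumptions 2.1–2.3 that give the same law for an observed cluster. The supremum of the distance $\|g-g'\|$ between their regression functions has order $\min\{1,\gamma/\sqrt{M(\gamma+m)}\}$.*

For $\gamma\le1$ this is $\gamma/\sqrt{Mm}$. It moves from the bias of a linear smoother at $m=1$ to the accuracy of Example 3.1 at $m=M$.

### 4.4 Cluster intercepts

Suppose instead that $y_i=g(x_i)+a(\alpha)+u_i$, with $a(\alpha)$ unrestricted. This includes the one-way random effects model and the fixed effects model. Only the shape of $g$ can be estimated, so take the loss to be $\min_{b\in\mathbb R}\|\hat g-g-b\|^2$.

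**Corollary 4.2.** *If $m\ge2$, Theorem 4.2 holds for this model and loss.*

## 5 Bandwidth Selection

Now consider estimating $g(x_0)$. For $h_j=2^{-j}$, $j\ge0$, let the window $V_j$ be a cube of side $h_j$ in $[0,1]^q$ containing $x_0^c$, times $\{x_0^d\}$. Consider the functions that vanish outside $V_j$ and equal on $V_j$ a polynomial of degree at most $\ell$, bounded by a large constant $\bar L$. Take a maximal $n^{-1/2}$-separated subset as candidates. Apply Section 4.2 to the outcomes $y_i\mathbf 1(x_i\in V_j)$, with $H$ a large constant, and call the result $\hat g_j$.

The best bandwidth depends on $\gamma$, so the estimates are combined. Fix a large constant $A_*$ and set $\hat\theta_{-1}=0$. Let $\hat\theta_j$ be the point nearest to $\hat g_j(x_0)$ in the interval $\hat\theta_{j-1}\pm A_*h_j^s$. Stop at the last $j$ with $nh_j^{2s+q}\ge1$, and call the final value $\hat\theta$.

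Let $\mathcal R_0$ be the minimax MSE for $g(x_0)$ under Assumptions 2.1–2.3, and put $h_*=\min\{1,\Psi(n)\}^{1/(2s+q)}$.

**Theorem 5.1.** *Under Assumptions 2.1–2.3,*
$$E_s\{\hat\theta-g(x_0)\}^2\lesssim\min\{1,\Psi(n)^\beta\}.$$
*If also $Mh_*^q\ge\log(2n)$, then $\mathcal R_0\asymp\min\{1,\Psi(n)^\beta\}$.*

Some condition is needed for the lower bound. When $M=1$, selection shifts the conditional mean by at most $(e^\gamma-1)\sigma$. For small $\gamma$, the square of this shift is far below $\gamma^{2\beta}$.

## 6 The Value of Survey Weights

Let $\mathcal R^w$ and $\mathcal R_0^w$ be the corresponding minimax risks when $\pi$ is observed for each sampled cluster.

**Theorem 6.1.** *Under Assumptions 2.1–2.3, fix $\gamma>0$ and let $n\to\infty$, with $m$ and $M$ varying arbitrarily. With constants that may depend on $\gamma$, $\mathcal R^w\asymp\mathcal R_0^w\asymp n^{-\beta}$. Moreover,*
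$$\mathcal R/\mathcal R^w\to\infty\iff M=o(n^\beta),\qquad\quad\mathcal R_0/\mathcal R_0^w\to\infty\iff M=o(n).$$

For $n^\beta\le M\ll n$, weights improve the worst-case rate at a given point but not for the curve as a whole. Selection of a large cluster can distort any one region, but it cannot distort all regions at once to the same degree. Table 1 lists some special cases of Theorem 4.2.

Table 1: Minimax integrated MSE without weights, for fixed $\gamma>0$ and $0\le a'<a<\beta$

| Cluster size | Units observed per cluster | Order of $\mathcal R$ |
|---|---|---|
| $M\ge n^\beta$ | any | $n^{-\beta}$ |
| $M\asymp n^a$ | $m\le n^{a'}$ | $1/M$ |
| $M\asymp n^a$ | $m\asymp M$ | $1/(M\log n)$ |
| $M\le n^a$ | $m\log(eM/m)\le\log n$ | $1/(Mm)$ |

## 7 Conclusion

For conditionally i.i.d. units with a common regression function, this paper has found the order of the integrated error caused by not knowing first-stage weights. The result holds for every cluster size, subsample size and bound on the selection. Cluster identifiers recover part of the information in the weights, and the analyst need not know how strong the selection is.

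Three limitations remain. The constants are not sharp and are not intended for numerical work. The pointwise estimator needs only polynomially many comparisons, but the global estimator searches an exponentially large set. Finally, the upper bounds do not cover serial dependence within clusters of the kind in Clair's (2016) mixing assumption. The lower bounds use independent units, so they also apply to models that allow such dependence.

## A Proofs

### A.1 Proof of Lemma 4.1

Write $\phi=g_1-g_2$, and let $f_\alpha$ be the regressor density. Then $E(\xi\mid\alpha)=\int\phi\,(\phi/2+g-g_1)f_\alpha\,d\mu$, which lies between $\varepsilon^2/(4B)$ and $B\varepsilon^2$. Also $E(\xi^2\mid\alpha)\le B(\sigma^2+4\bar L^2)\varepsilon^2$. Hence
$$\varepsilon^2/D\le E(\xi\mid\alpha)\le D\varepsilon^2,\qquad E(\xi^2\mid\alpha)\le D\varepsilon^2. \tag{A.1}$$
Put $p=\pi/E\pi$ and $p_0=\pi_0/E\pi$. Then $p_0\le p\le p_0e^\gamma$ and $e^{-\gamma}\le p_0\le1$.

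Since $\kappa(r)\le11k=44DR^2\tau$, we can choose $c_1$ so that (4.2) implies
$$\gamma\le\frac{\delta^2}{40D^3}\ \text{ if }\delta^2>\tau,\qquad\quad\gamma\le\frac{\delta\sqrt\tau}{2D}\ \text{ if }\delta^2\le\tau .$$

**Distant candidates.** Let $\chi_i$ be the clipped score. Clipping a number $z$ to $[-1,1]$ changes it by at most $z^2$. Also $\exp(e^{-z}-1)\le1-z+4z^2$ for $|z|\le1$. By (A.1),
$$E\{\exp(e^{-\chi}-1)\mid\alpha\}\le1-\frac{\varepsilon^2}{10D^3}+\frac{5D\varepsilon^2}{100D^4}=1-\frac{\varepsilon^2}{20D^3}.$$
Let $\bar f$ be the average of $e^{-\chi_i}$ over all $M$ units of a cluster. By Maclaurin's inequality, the average of $\prod_{i\in S}e^{-\chi_i}$ over subsets $S$ of size $m$ is at most $\bar f^m\le e^{m(\bar f-1)}$. Jensen's inequality and $p\le e^\gamma$ then give
$$E_s\exp\Big(-\sum_{i\in S}\chi_i\Big)\le\big\{E_se^{M(\bar f-1)}\big\}^{m/M}\le\exp\Big(\frac{m\gamma}M-\frac{m\varepsilon^2}{20D^3}\Big). \tag{A.2}$$
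Clusters are independent, so the test fails with probability at most $\exp\{-n\varepsilon^2/(40D^3)\}$. This is at most $e^{-J}$ when $r\ge40D^3$.

**Close candidates.** Put $\omega=\delta\sqrt\tau$ and $\omega_1=\min(\omega,1)$. Then $2D\gamma\le\omega\le\tau\le k$ and $\omega\le k\omega_1$. Write $E(v^\pm\mid\alpha)=a\pm b$, where $b=\lambda E(\xi\mid\alpha)$. From (A.1) and $|v^\pm|\le2\lambda|\xi|$,
$$0\le a\le\frac{D\tau}{2M}\le1,\qquad\frac\omega{DM}\le b\le\frac{D\omega}M,\qquad E\{(v^\pm)^2\mid\alpha\}\le\frac{4D\tau}M .$$
In particular $a+b\le2D\tau/M$.

*Step 1: the size of each term.* Fix a set $S$ of units and let $\varrho=R\sqrt{M/|S|}$. By Parseval's identity, $\sum_j\varrho^{2j}e_j^\pm(S)^2$ is the average of $\prod_{i\in S}|1+zv_i^\pm|^2$ over the complex circle $|z|=\varrho$. Given $\alpha$, the factors are independent, and each has mean at most $1+8D\tau\varrho^2/M$. The expectation of the product is therefore at most $e^{8D\tau R^2}=e^{2k}$. Thus
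$$\{Ee_j^\pm(S)^2\}^{1/2}\le e^kR^{-j}(|S|/M)^{j/2}. \tag{A.3}$$

*Step 2: the full products.* Let $U$ be the whole cluster, and let $F^\pm=\prod_{i\in U}(1+v_i^\pm)>0$. We have $E(F^\pm\mid\alpha)=(1+a\pm b)^M$ and
$$\frac{1+a-b}{1+a+b}\le e^{-2b/(1+a)}\le e^{-b}.$$
So $EF^-\le e^{-\omega/D}EF^+$ and $EF^+\ge1$. Because the products are positive,
$$E\{p(F^+-F^-)\}\ge p_0(EF^+-e^\gamma EF^-)\ge p_0\{1-e^{-\omega/(2D)}\}\ge\frac{p_0\omega_1}{4D}. \tag{A.4}$$

*Step 3: truncation.* Let $Z=\sum_{j>k}\{e_j^+(U)-e_j^-(U)\}$. The mean of $T$ over the second stage is $F^+-F^--Z$. By the mean value theorem,
$$|E(Z\mid\alpha)|\le\sum_{j>k}\frac{M^j}{j!}\,2bj(a+b)^{j-1}\le2D\omega\sum_{i\ge k}\frac{(2D\tau)^i}{i!}\le2D\omega R^{-k}.$$
The last step uses $2D\tau=k/(2R^2)$ and $k^i/i!\le e^i$ for $i\ge k$.

By (A.3), $E|Z|\le2e^kR^{-k}$. Also $0\le p-p_0\le p_0\gamma e^\gamma\le p_0\omega e^k/2$. Hence
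$$|E(pZ)|\le p_0\omega(2D+e^{2k})R^{-k}\le3Dp_0\omega_1(e^3/R)^k\le\frac{p_0\omega_1}{8D}.$$
With (A.4), this gives $E_sT\ge p_0\omega_1/(8D)$.

*Step 4: variance and vote.* Since $\binom Mj/\binom mj\le(eM/m)^j$, (A.3) gives
$$(ET^2)^{1/2}\le2e^k\sum_{j=1}^k(e/R)^j(M/m)^{j/2}\le e^k(M/m)^{k/2}.$$
We have $E_sT^2\le p_0e^\gamma ET^2$ and $\gamma\le k$. Since $\delta^2\le\tau$, we also have $\omega_1^2\ge\delta^2\min(\tau,1/\tau)\ge\delta^2e^{-k}/(4DR^2)$. Therefore
$$\nu:=\frac{(E_sT)^2}{E_sT^2}\ge c\,\delta^2e^{-5k}(m/M)^k\ge c'm\varepsilon^2(eM/m)^{-5(k-1)}\ge\frac{c'm\varepsilon^2}{\sqrt r},$$
where the last inequality follows from the definition of $k$.

As $G\le9J$, we obtain $\nu C/G\ge c'\sqrt r/9\ge8$ for large $A_0$. Since $\nu\le1$, it follows that $\nu\lfloor C/G\rfloor\ge4$. By Chebyshev's inequality, each group sum is positive with probability at least $3/4$. By Hoeffding's inequality, the vote fails with probability at most $e^{-G/8}\le e^{-J}$. ∎

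### A.2 Proof of Theorem 4.1

Let $g^\circ$ be a candidate nearest to $g$. At least one of $\hat g$ and $g^\circ$ fails to beat the other, so
$$\|\hat g-g^\circ\|\le\max\{d(\hat g),d(g^\circ)\}=d(g^\circ).$$

Consider a candidate at distance at least $\varepsilon_*$ from $g^\circ$. For large $A$, the conditions of Lemma 4.1 on $r$ and on $\|g-g^\circ\|$ hold. To check (4.2), put $t=\gamma^2N/M$ and $k_*=\kappa(t)$. Then $\delta^2\ge A\gamma^2/(\gamma+k_*)$.

If $\gamma\ge k_*$, then $\delta^2\ge A\gamma/2$, which suffices. Otherwise $\delta^2\ge A\gamma^2/(2k_*)$ and $r^2\ge At/(2k_*)$. For $t\ge1$ we have $k_*\le1+\log t\le2\sqrt t$, so $r\ge t^{1/4}$ and $\kappa(r)\ge k_*/4$. For $t<1$ the last inequality also holds, since $k_*=1$. Thus $\delta\sqrt{\kappa(r)}\ge\gamma\sqrt{A/8}$, and (4.2) follows.

Now let $\varepsilon\ge\varepsilon_*$ and $r_0=\varepsilon\sqrt N\ge5$. Group the candidates into dyadic shells around $g^\circ$. Lemma 4.1 and (4.3) give
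$$P_s\{d(g^\circ)\ge\varepsilon\}\le\sum_{j\ge0}(2^{j+1}r_0)^He^{-H2^jr_0}\le\sum_{j\ge0}e^{-2^{j-1}r_0}\le2e^{-r_0/2}.$$
Since $\|g-g^\circ\|\le\varepsilon$, this proves the tail bound. Integrating it and using $\varepsilon_*^2\ge1/N$ gives the bound on the MSE. ∎

### A.3 A selection rule that hides the regression function

In the next lemma, $\eta$ is uniform on $\{-1,1\}^M$. Expectations $E_0$ and norms $\|\cdot\|_j$ refer to this law.

**Lemma A.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\gamma>0$, and let $K\ge\max(1,\gamma)$ be an integer. Let $\theta\in[-\frac12,\frac12]^M$ satisfy $|\theta|^2\le c_0\gamma^2/K$, and put $\Lambda=\prod_i(1+\theta_i\eta_i)$. Then there is a function $\varpi_\theta(\eta)$, with values in $[e^{-\gamma/2},e^{\gamma/2}]$, such that $\varpi_\theta\Lambda-1$ is orthogonal to every polynomial of degree at most $K$ and*
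$$\|\varpi_\theta\Lambda-1\|_2\le\gamma e^{-K}.$$

*Proof.* Note that $|\theta|^2\le c_0\gamma\le c_0K$ and $|\theta|\le\sqrt{c_0}\,\gamma$. We have
$$\log\Lambda=\sum_i\eta_i\operatorname{artanh}\theta_i+\tfrac12\sum_i\log(1-\theta_i^2).$$
The squared coefficients in the first sum total at most $4|\theta|^2$. The second term is at most $|\theta|^2$ in absolute value. Hence $E_0\Lambda^j\le\exp\{(|j|+2j^2)|\theta|^2\}$ for real $j$. For small $c_0$, this bound and the Khintchine and Hoeffding inequalities give
$$\|\Lambda\|_8\le e^K,\quad\|1/\Lambda\|_4\le e^K,\quad\|\log\Lambda\|_8\le\gamma,\quad P_0(|\log\Lambda|>\gamma/4)\le2e^{-K/(512c_0)} .$$

Let $\varpi'$ be $1/\Lambda$ clipped to $[e^{-\gamma/4},e^{\gamma/4}]$, and let $\zeta=\varpi'\Lambda-1$. Then $\zeta=0$ unless $|\log\Lambda|>\gamma/4$, and $|\zeta|\le|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$. For small $c_0$, Hölder's inequality gives
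$$\|\zeta\|_2\le2\gamma e^K\{2e^{-K/(512c_0)}\}^{1/4}\le\gamma e^{-8K}.$$

It remains to remove the low-degree part of $\zeta$. Bonami's lemma states that $E_0f^4\le9^K(E_0f^2)^2$ for polynomials $f$ of degree at most $K$ (O'Donnell 2014, Chapter 9). By Hölder's inequality,
$$E_0f^2\le(E_0\Lambda|f|)^{1/2}(E_0\Lambda^{-4})^{1/8}(E_0f^4)^{3/8}.$$
Together these give $\|f\|_2\le e^{3K}E_0\Lambda|f|$.

The functional $f\mapsto-E_0\zeta f$ on these polynomials thus has norm at most $\gamma e^{-5K}$ with respect to the norm $E_0\Lambda|f|$. By the Hahn–Banach theorem, there is a function $w$ with $|w|\le\gamma e^{-5K}$ and $E_0\Lambda wf=-E_0\zeta f$ for all such $f$. Choosing the solution of least Euclidean norm makes $w$ measurable in $\theta$.

Set $\varpi_\theta=\varpi'+w$. It has the required range because $|w|\le(\gamma/4)e^{-\gamma/2}$. The function $\varpi_\theta\Lambda-1=\zeta+w\Lambda$ has the required orthogonality. Its norm is at most $\gamma e^{-8K}+\gamma e^{-4K}\le\gamma e^{-K}$. ∎

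**The models.** All lower bounds use no cluster effect, $x_i\sim\mu$, and $y_i=\sigma\eta_i$, where $\eta_i=\pm1$ has conditional mean $\theta_i=g(x_i)/\sigma$. Let $Q_0$ be the law of an observed cluster when $g=0$ and $\pi$ is constant. For any other model, write $\mathrm{KL}$ for the Kullback–Leibler divergence of the whole sample from $Q_0^C$. If $\pi$ is constant, then
$$\mathrm{KL}\le n\|g\|^2/\sigma^2. \tag{A.5}$$

Suppose instead that $\theta$ always satisfies the conditions of Lemma A.1, and take $\pi=e^{-\gamma/2}\varpi_\theta(\eta)$. Call this the *hiding design*. Since $E_0\varpi_\theta\Lambda=1$, a selected cluster has density $\varpi_\theta\Lambda$ relative to the population law with $g=0$.

Given the regressors, expand $\varpi_\theta\Lambda-1$ in the orthonormal functions $\prod_{i\in I}\eta_i$. Only sets with $|I|>K$ appear. Averaging out the unobserved signs retains only the sets $I\subset S$. For each such $I$, this inclusion has probability at most $(m/M)^{K+1}$, and it is impossible if $K\ge m$. By Jensen's inequality, an observed cluster has chi-squared divergence at most $\gamma^2e^{-2K}(m/M)^{K+1}$ from $Q_0$. Hence
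$$\mathrm{KL}\le\frac{n\gamma^2}M\Big(\frac{eM}m\Big)^{-K},\qquad\text{and }\mathrm{KL}=0\text{ if }K\ge m. \tag{A.6}$$

Put $A_1=6+q/(2s)$ and $K(t)=\lceil\gamma+A_1\kappa(t)\rceil$, so that $K(t)\asymp\gamma+\kappa(t)$. Considering the two terms of the minimum in (2.1), we find that $K=K(t)$ gives
$$\mathrm{KL}\le\frac{n\gamma^2}M\,e^{-6}\max(t,1)^{-A_1}. \tag{A.7}$$

### A.4 Proof of Theorem 4.2

**Upper bound.** The Hölder class has an $\varepsilon$-net in the supremum norm with log cardinality at most $A\varepsilon^{-q/s}$ (van der Vaart & Wellner 1996, Theorem 2.7.1). Take such a net inside the class, with $\varepsilon^2=n^{-\beta}$. Then (4.3) holds with $H\asymp n^{1-\beta}$, so $N\asymp n^\beta$. Theorem 4.1 bounds the risk by a multiple of $\Psi(n^\beta)$. The risk is also at most $4L^2$.

**Lower bound.** Fix a smooth function $\psi$ supported inside $(-\frac12,\frac12)^q$, with $\psi(0)>0$, $\int\psi=0$ and $|\psi|\le\sigma/2$. For an integer $1/h\ge8$, divide $[0,1]^q$ into cubes of side $h$ with centres $z_j$. Consider the functions
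$$g_\iota(x)=h^s\sum_j\iota_j\,\psi\{(x^c-z_j)/h\},\qquad\iota_j\in\{0,1\}.$$
After multiplying $\psi$ by a small constant, they all satisfy Assumption 2.3.

By the Varshamov–Gilbert bound, there is a subfamily consisting of $0$ and at least $2^{h^{-q}/8}$ other functions, with pairwise distances at least $ch^s$. If each has $\mathrm{KL}\le h^{-q}/200$, Fano's method gives $\mathcal R\ge c'h^{2s}$ (Tsybakov 2009, Lemma 2.9 and Theorem 2.5).

With constant $\pi$, (A.5) allows $h^{2s+q}\asymp1/n$. Thus $\mathcal R\gtrsim n^{-\beta}$.

For $\gamma>0$, put $t=\gamma^2n^\beta/M$ and $K=K(t)$. Take the largest allowed $h$ with $h^{2s}\le c_0\gamma^2/(MK)$. Then $h^{2s}\asymp\min\{1,\gamma^2/(MK)\}$, and every $g_\iota$ has a hiding design. Moreover,
$$h^{-q}\ge(M/\gamma^2)^{q/(2s)}=n^{1-\beta}t^{-q/(2s)}.$$
By (A.7), $\mathrm{KL}\le e^{-6}n^{1-\beta}t\max(t,1)^{-A_1}\le e^{-6}h^{-q}$. Hence $\mathcal R\gtrsim\min\{1,\gamma^2/(MK)\}$. The two lower bounds together prove the theorem. ∎

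### A.5 Proofs of Proposition 3.1 and the corollaries

Let $g_K$ be the constant function $\min\{L,\ \sigma/2,\ \sigma\gamma\sqrt{c_0/(MK)}\}$. For $\gamma>0$ and any integer $K\ge\max(1,\gamma)$, it has a hiding design. The lower bounds in Proposition 3.1 and Corollary 4.1 are trivial when $\gamma=0$.

*Proposition 3.1.* Take $K=\lceil\gamma+1\rceil$. Under the hiding design, every sampled outcome has mean zero given the regressors. So does $\tilde g(x)$. Jensen's inequality bounds the risk below by $\|g_K\|^2$. ∎

*Corollary 4.1.* With $K=\lceil\gamma+m\rceil$, (A.6) shows that $g_K$ and $0$ give the same observed law. Conversely, if $g$ and $g'$ give the same observed law, then $\|g-g'\|^2\le4\mathcal R$ for every $C$. Let $C\to\infty$ in Theorem 4.2. ∎

*Corollary 4.2.* The lower bound in A.4 applies because each $g_\iota$ has mean zero.

For the upper bound, pair the sampled units of each cluster at random. This has the same law as pairing the population units at random and then sampling $\lfloor m/2\rfloor$ of the $\lfloor M/2\rfloor$ pairs. Treat a pair as a unit with regressor $(x,x')$ and outcome $y-y'$. The intercept cancels. Assumptions 2.1 and 2.2 hold with $\mu\otimes\mu$, $B^2$, $2\sigma^2$ and regression function $g(x)-g(x')$.

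Apply Theorem 4.1 to the candidates $g'(x)-g'(x')$, with $g'$ in the net of A.4. The squared distance of such a candidate from the true function is $2\min_b\|g'-g-b\|^2$. Replacing $m$ and $M$ by $\lfloor m/2\rfloor$ and $\lfloor M/2\rfloor$ changes the rate by at most a constant factor. ∎

### A.6 Proof of Theorem 5.1

**Upper bound.** Let $d_0$ be the dimension of the polynomial space. By volume comparison, the count in (4.3) is at most $(1+2r\sqrt H)^{d_0}$. This is at most $r^H$ for all $r\ge2$ when $H$ is a large constant.

On $V_j$, the Taylor polynomial of $g$ at $x_0$ is within $Ah_j^s$ of $g$. Some candidate is therefore within $Ah_j^{s+q/2}+n^{-1/2}$ of $g\mathbf 1_{V_j}$. For polynomials restricted to $V_j$, the supremum norm is at most $Ah_j^{-q/2}\|\cdot\|$.

Let $j_*$ be the last index with $h_j^{2s+q}\ge\Psi(n)$, and put $j_*=-1$ if there is none. For $0\le j\le j_*$, apply Theorem 4.1 with $\varepsilon$ a large multiple of $h_j^{s+q/2}$. Comparing $\hat g_j$ with the Taylor polynomial, we obtain a constant $A_2\ge L$ such that
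$$P_s\{|\hat g_j(x_0)-g(x_0)|>A_2h_j^s\}\le2\exp\{-(nh_j^{2s+q})^{1/2}\}. \tag{A.8}$$

Take $A_*=(1+2^s)A_2$. If none of the events in (A.8) occurs up to index $j$, induction shows that $\hat\theta_j=\hat g_j(x_0)$. Later steps move the estimate by at most $A_*\sum_{i>j}h_i^s\lesssim h_j^s$. In every case the final error is bounded by a constant, which settles $j_*=-1$. For $j_*\ge0$, splitting according to the first event that occurs gives
$$E_s\{\hat\theta-g(x_0)\}^2\lesssim h_{j_*}^{2s}+\sum_{j\le j_*}h_j^{2s}\exp\{-(nh_j^{2s+q})^{1/2}\}\lesssim\Psi(n)^\beta+n^{-\beta}\lesssim\Psi(n)^\beta .$$

**Lower bound.** Compare $0$ with $g(x)=c_2h_*^s\,\psi\{(x^c-x_0^c)/h_*\}$, where $c_2$ is a small constant. By Le Cam's two-point method, it suffices to find a design whose sample law is within total variation $1/2$ of $Q_0^C$. If $\Psi(n)\le2/n$, constant $\pi$ works, by (A.5) and Pinsker's inequality.

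Otherwise put $t=\gamma^2n/M$ and $K=K(t)$, so that $h_*^{2s+q}\lesssim\gamma^2/(MK)$. Call a cluster *crowded* if more than $8Mh_*^q$ of its regressors lie in the support of $g$. By the binomial Chernoff bound, this has probability at most $e^{-8Mh_*^q}\le(2n)^{-8}$. In any other cluster,
$$|\theta|^2\le2c_2^2Mh_*^{2s+q}\le c_0\gamma^2/K .$$

Use the hiding design for uncrowded clusters, and take $\pi=e^{-\gamma/2}$ for crowded ones. The law of the regressors is unchanged by this selection. Replacing the outcomes in crowded clusters by independent fair signs times $\sigma$ changes the sample law by at most $C(2n)^{-8}\le2^{-8}$ in total variation. The modified law satisfies (A.7), by the same argument as before, and so has $\mathrm{KL}\le e^{-6}$. Pinsker's inequality completes the proof. ∎

### A.7 Proof of Theorem 6.1

The lower bounds of order $n^{-\beta}$ follow from the constant-$\pi$ models of A.4 and A.6, with bandwidth of order $n^{-1/(2s+q)}$.

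For the upper bounds, modify the comparison of two candidates. If $\delta^2\ge40D^3\gamma$, use the test for distant candidates, to which (A.2) applies. Otherwise let $X$ be the sum of the clipped scores observed in a cluster. Say that $g_1$ beats $g_2$ if the sum of $X/\pi$ over the sampled clusters is positive.

With $w=\pi_0/\pi\le1$, concavity gives $e^{-wX}\le1+w(e^{-X}-1)$. Weighting restores the population law, so $E_s\{w(e^{-X}-1)\}=p_0(Ee^{-X}-1)$. Put $z=m\varepsilon^2/(20D^3)$, which is at most $2\gamma$ in this case. By (A.2) without selection, $Ee^{-X}\le e^{-z}$. Thus
$$E_se^{-wX}\le1-e^{-\gamma}(1-e^{-z})\le\exp(-e^{-3\gamma}z).$$
The error probability is at most $\exp\{-e^{-3\gamma}n\varepsilon^2/(20D^3)\}$. Lemma 4.1 therefore holds without (4.2), with $A_0$ depending on $\gamma$. The upper-bound proofs in A.2, A.4 and A.6 then go through with $1/N$ in place of $\Psi(N)$. This gives $\mathcal R^w\asymp\mathcal R_0^w\asymp n^{-\beta}$.

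By Theorem 4.2, with $t=\gamma^2n^\beta/M$,
$$\mathcal R/\mathcal R^w\asymp\min\Big\{n^\beta,\ 1+\frac t{\gamma+\kappa(t)}\Big\}.$$
Since $1\le\kappa(t)\le1+\log_+t$, this diverges if and only if $t$ does.

For the pointwise risk, Theorem 5.1 gives $\mathcal R_0/\mathcal R_0^w\lesssim(1+n/M)^\beta$. Divergence therefore requires $M=o(n)$.

Conversely, suppose $M=o(n)$. By Section 2, a model with larger clusters is a submodel, so for a lower bound we may replace $M$ by $M'=\max(M,\lceil\sqrt n\rceil)$, which is still $o(n)$. Then $\Psi(n)\gtrsim1/(M'\log n)$, so
$$M'h_*^q\gtrsim (M')^\beta(\log n)^{\beta-1}.$$
This exceeds $\log(2n)$ for large $n$, and the lower bound of Theorem 5.1 applies. Since $n\Psi(n)\to\infty$, the ratio diverges. ∎
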